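# The Optimal Trade-off Between Sparsity, Redundancy and Distortion at High Resolution

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the least average distortion $D_*(r,\epsilon)$ with which a frame of $rN$ vectors in $\mathbb C^N$ can approximate a uniformly random signal using $\epsilon N$ terms. We prove an explicit lower bound $B(r,\epsilon)$, valid in every dimension, that strictly improves the asymptotic bound of Akçakaya and Tarokh for all $r$ and $\epsilon$. We then show that it is sharp. The ratio $D_*/B$ is bounded by an absolute constant, and it tends to 1 whenever the distortion tends to 0, uniformly in sparsity and redundancy.

As $\epsilon\to1$, the optimum exceeds the earlier bound by an explicit factor, which passes from $e^2/2$ to 1 in a narrow window of redundancies. At fixed sparsity, we also determine the optimum to first order in $r-1$.

*Index Terms*— Frames, sparse approximation, distortion, polynomial method, second moment method

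## I. INTRODUCTION

Let $\mathcal F=\{\phi_1,\dots,\phi_M\}$ be a frame, that is, a spanning family of non-zero vectors in $\mathbb C^N$. For $x$ uniform on the unit sphere and $1\le L<N$, its average distortion is
$$D(\mathcal F)=\mathbb E\min_{\|c\|_0\le L}\Big\|x-\sum_i c_i\phi_i\Big\|^2 .$$
For $r\ge1$ and $0<\epsilon<1$, take $M=\lfloor rN\rfloor$ and $L=\lfloor\epsilon N\rfloor$, and define
$$D_*(r,\epsilon)=\limsup_{N\to\infty}\ \inf_{\mathcal F}D(\mathcal F).$$
Throughout, $\kappa=1-\epsilon$, and $h$ is the binary entropy in nats.

Akçakaya and Tarokh [1, Theorem 3.5] bounded $D(\mathcal F)$ from below by a union bound over the supports. In the limit, their result reads
$$D_*\ge\frac{U}{1-\epsilon U/\kappa},\qquad U=\exp\Big(-\frac{h(\epsilon)+rh(\epsilon/r)}{\kappa}\Big).\tag{1}$$
They left open whether any frame achieves this trade-off.

Related lower bounds come from rate-distortion theory [2], [3]. Over the reals, Mulayoff and Michaeli [4] gave the union bound with a relative entropy exponent. They also gave an upper bound from block-diagonal frames when $1/\epsilon$ is an integer. Their two estimates of the required $r$ differ by a factor of order $1/\epsilon$. Gaussian frames were analyzed in [5] by the non-rigorous replica method.

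We replace (1) by
$$B(r,\epsilon)=\sup_{0<\theta<1}\frac{(1-\theta)^{\epsilon}e^{-\mathcal E_\theta}-(1-\theta)}{\theta},\tag{2}$$
where
$$\mathcal E_\theta=rh(\theta\epsilon/r)-\epsilon h(\theta)=-\int_\epsilon^r\ln\Big(1-\frac{\theta\epsilon}{w}\Big)\,dw .$$
Our main result, Theorem 3.7, states that $B\le D_*\le CB$ for an absolute constant $C$, and that $D_*/B\to1$ uniformly as $B\to0$. Thus (2) gives the optimal distortion, including its leading constant, in the whole high-resolution regime. The union bound does not have this property.

The paper is organized as follows. Section II proves the lower bound and compares it with [1]. Section III constructs frames that attain it. Section IV lists what remains open.

## II. A LOWER BOUND FOR ALL FRAMES

For an index set $S$, let $V_S$ be the span of $\{\phi_i:i\in S\}$. Let $P_S$ be the orthogonal projection onto $V_S$, and let $Q_S=I-P_S$. Put $T=\binom ML$ and $Y=\max_{|S|=L}\|P_Sx\|^2$, so that $D(\mathcal F)=1-\mathbb EY$.

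The letter $g$ denotes a standard complex Gaussian vector. In dimension $d$, the variable $\|g\|^2$ has the gamma law $\Gamma_d$ and is independent of $g/\|g\|$. In particular,
$$ND(\mathcal F)=\mathbb E\min_{|S|=L}\|Q_Sg\|^2 .$$

### A. Counting Polynomials

The proofs of the complex plank theorem in [6], [7] use one polynomial to find one point far from given hyperplanes. We use a space of polynomials to bound the measure of such points. The function $K_E$ below is a partial Bergman kernel, whose decay on a "forbidden region" is well known [8], [9].

*Lemma 2.1:* Let $V_1,\dots,V_T$ be subspaces of $\mathbb C^d$, and let $0<y<1$. Let $E_\nu$ be the space of homogeneous polynomials of degree $\nu$ that have degree at most $y\nu$ on every translate of every $V_j$. Put $q_\nu=\binom{\nu+d-1}{d-1}$. For $x$ uniform on the unit sphere,
$$\mathbb P\big(\max_j\|P_{V_j}x\|^2\le y\big)\ge\limsup_{\nu\to\infty}\frac{\dim E_\nu}{q_\nu}.$$

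*Proof:* For a space $E$ of polynomials, put $K_E=\sum_i|p_i|^2$, where $(p_i)$ is an orthonormal basis of $E$ in $L^2$ of the sphere. This function does not depend on the basis, it increases with $E$, and its mean is $\dim E$.

Let $E^j\supseteq E_\nu$ be the space defined by the condition for $V_j$ alone. Choose orthonormal coordinates in which $V_j$ is a coordinate subspace. Then $E^j$ is spanned by the monomials of degree at most $y\nu$ in the coordinates of $V_j$. Monomials are orthogonal, and $\mathbb E|x^\alpha|^2=\alpha!/(\nu!\,q_\nu)$. The multinomial theorem therefore gives
$$K_{E^j}(x)/q_\nu=\Pr\big(\mathrm{Bin}(\nu,\|P_{V_j}x\|^2)\le y\nu\big).$$
Now $\dim E_\nu/q_\nu\le\mathbb E\min_jK_{E^j}(x)/q_\nu$. The integrand is at most 1, and it tends to 0 wherever some $\|P_{V_j}x\|^2$ exceeds $y$. Dominated convergence finishes the proof. $\square$

The next lemma rests on a comparison with independent coordinates, which for $L=1$ is a complex form of Šidák's inequality [10]. The use of a free exponential parameter to sharpen a comparison is in the spirit of [11].

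*Lemma 2.2:* For every frame and every $0<\theta<1$,
$$\mathbb E(1-\theta Y)^{-N}\le\Pi_\theta^{-1},\qquad \Pi_\theta=(1-\theta)^L\prod_{j=L+1}^M\Big(1-\frac{\theta L}{j}\Big).$$

*Proof:* Integrating out $\|g\|^2$ shows that the left side equals $\mathbb E\exp(\theta\max_S\|P_Sg\|^2)$.

Suppose first that $M=N$, and let $c_1,\dots,c_M$ be the coordinates in the basis $\mathcal F$. The monomial $c^\alpha$ has degree at most $\sum_{i\in S}\alpha_i$ on translates of $V_S$. So $E_\nu$ contains every monomial of degree $\nu$ whose $L$ largest exponents sum to at most $y\nu$.

The points $\alpha/\nu$ become uniformly distributed on the simplex, and the uniform law on the simplex is that of $(|x_i|^2)_i$. By Lemma 2.1, $Y$ is stochastically dominated by the sum of the $L$ largest $|x_i|^2$. Hence $\max_S\|P_Sg\|^2$ is dominated by the sum of the $L$ largest of $M$ independent unit exponentials.

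By Rényi's representation of order statistics, this sum has the law of $\sum_j\min(1,L/j)\xi_j$, with $\xi_j$ independent unit exponentials. Its moment generating function at $\theta$ is $\Pi_\theta^{-1}$.

If $M>N$, embed $\mathbb C^N$ in $\mathbb C^M$. The vectors $\phi_i+\delta e_i$ form a basis for small $\delta\ne0$. Every vector of $V_S$ is a limit of vectors in the perturbed spans, so the perturbed projections satisfy $\liminf_{\delta\to0}\|P_S^\delta g\|\ge\|P_Sg\|$. Fatou's lemma gives the claim. $\square$

### B. The Bound

*Theorem 2.3:* Every frame of $M$ vectors in $\mathbb C^N$ satisfies
$$D(\mathcal F)\ \ge\ \sup_{0<\theta<1}\frac{\Pi_\theta^{1/N}-(1-\theta)}{\theta}\ \ge\ B(M/N,L/N).\tag{3}$$
If $L=N-1$, it also satisfies $D(\mathcal F)\ge1/(NT)$.

*Proof:* Lemma 2.2 and Jensen's inequality give $1-\theta\,\mathbb EY\ge\Pi_\theta^{1/N}$, which is the first inequality. The function $\ln(1-\theta L/w)$ increases in $w$. Its sum over $w=L+1,\dots,M$ is therefore at least its integral over $[L,M]$, which is $-N\mathcal E_\theta$. This is the second inequality.

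Now let $L=N-1$ and $0<t<1/T$. For each $S$, choose a non-zero linear form $l_S$ vanishing on $V_S$. With $y=1-t$, the space $E_\nu$ contains all homogeneous multiples of $\prod_Sl_S^{\lceil t\nu\rceil}$ of degree $\nu$. Lemma 2.1 gives $\mathbb P(1-Y\ge t)\ge(1-Tt)^{N-1}$, and we integrate over $t$. $\square$

As a supremum of continuous functions, $B$ is lower semicontinuous. Hence $D_*\ge B$. Letting $\theta\to0$ in (2) also gives
$$B(r,\epsilon)\ge1-\epsilon-\epsilon\ln(r/\epsilon).\tag{4}$$

### C. Comparison With the Union Bound

Given $\mathcal E>0$, let $u\in(0,\kappa)$ solve
$$\kappa\ln\frac\kappa u+\epsilon\ln\frac{\epsilon}{1-u}=\mathcal E .$$
With $1-\theta=\epsilon u/(\kappa(1-u))$, substitution gives
$$\big[(1-\theta)^\epsilon e^{-\mathcal E}-(1-\theta)\big]/\theta=u.\tag{5}$$

For $\mathcal E=\mathcal E_1=rh(\epsilon/r)$, the number $u$ is the union bound with its exact exponent. Since $\mathcal E_\theta<\mathcal E_1$, (5) shows that $B>u$. Moreover, $u=U(1-u)^{-\epsilon/\kappa}\ge U(1+\epsilon u/\kappa)$. Therefore
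$$B>u\ge\frac U{1-\epsilon U/\kappa}\ge U\qquad\text{for all }r,\epsilon.\tag{6}$$
For example, at $\epsilon=1/2$ and $r=1,\ 1.1,\ 2$, the bound (1) equals $0.067,\ 0.058,\ 0.027$. The bound $B$ is at least $0.153,\ 0.105,\ 0.034$.

The improvement also holds in finite dimension. Let $k=N-L\ge2$ and take $\mathcal E=N^{-1}\ln T$. Since $\Pi_\theta>(1-\theta)^L/T$, the middle term of (3) exceeds the corresponding $u$. This $u$ satisfies
$$TN^NL^{-L}k^{-k}u^k(1-u)^L=1 .$$
The bound in [1, Theorem 3.5] lies below the point at which the increasing function $\Lambda(\cdot,N)$ of [1, (25)] equals 1. Put $a_j=(j/(j-1))^{j-1}$, with $a_1=1$. The inequality $(1+\frac{L-1}{k-1}u)^{1-k}\ge(1-u)^{L-1}$ gives
$$\frac1{\Lambda(u,N)}\le u(1-u)\frac{Na_Na_{N-1}}{Lk\,a_La_k}.$$
The right side is at most $e^2/16$ if $L\ge2$, and at most $27/32$ if $L=1$. So $\Lambda(u,N)>1$, and (3) is strictly stronger.

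For $L=N-1$, the bound in [1] is the integral of $\big(1-T[1-(1-t)^{N-1}]\big)_+$. This integrand is at most $(1-Tt)_+^{N-1}$, because $1-(1-t)_+^{N-1}$ is subadditive. Thus Theorem 2.3 covers this case as well.

## III. FRAMES THAT ATTAIN THE BOUND

### A. Direct Sums

As in [4], we use block-diagonal frames. We allow the number of terms spent on a block to depend on the signal.

*Lemma 3.1:* Consider a possibly random frame of at most $rn$ vectors in $\mathbb C^n$, independent of $g$. Suppose a possibly randomized rule selects a support $S$ with $\mathbb E|S|\le\epsilon n$ and $\mathbb E\|Q_Sg\|^2\le n\delta$. Then $D_*(r,\epsilon)\le\delta$.

*Proof:* Take the direct sum of $\lfloor N/n\rfloor$ independent copies and a basis of the remaining coordinates. Repeat vectors to reach size $\lfloor rN\rfloor$. Fix $\alpha\in(0,1)$, apply the rule in $\lfloor(1-\alpha)N/n\rfloor$ blocks, and select nothing elsewhere.

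By the law of large numbers, the total support exceeds $\lfloor\epsilon N\rfloor$ with probability $o(1)$. In that event use the empty support, at an expected cost $o(N)$. The distortion averaged over frames is at most $\delta+\alpha+o(1)$, so some frame achieves this value. Let $\alpha\to0$. $\square$

Taking $n=1$, and keeping $g$ when $|g|^2>\ln(1/\epsilon)$, gives
$$D_*(r,\epsilon)\le1-\epsilon+\epsilon\ln\epsilon.\tag{7}$$

From now on, $M$ and $L$ refer to one block of dimension $n$. We write
$$k=n-L,\qquad K=M-n,\qquad m=M-L=K+k,\qquad R_S=\|Q_Sg\|^2 .$$

Some blocks are specified by a $K$-dimensional subspace $W\subset\mathbb C^M$. The frame then consists of the projections of $e_1,\dots,e_M$ onto $W^\perp\cong\mathbb C^n$, and the signal is the projection of $g\in\mathbb C^M$. If $J$ is the complement of $S$, then $Q_S$ is the projection onto $W^\perp\cap\mathbb C^J$.

### B. Random Blocks

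We use two standard facts. First, for positive integers $a,b$,
$$\mathbb P(\mathrm{Beta}(a,b)\le v)\le\binom{a+b-1}{a}v^a.\tag{8}$$
For $v\le1$, the probability is at least $(1-v)^b$ times the right side.

Second, let $P$ be a projection of rank $b$ in $\mathbb C^d$, and let $E$ be a subspace of dimension $a<b$. Suppose one of them is uniformly random and independent of the other. Then the compression $P|_E$ of $P$ to $E$ satisfies
$$\mathbb E\det(P|_E)^{-1}=\prod_{i=1}^a\frac{d-i}{b-i}.\tag{9}$$
To see this, let $E$ be the range of a $d\times a$ Gaussian matrix $G$. Then $\det(G^*PG)=\det(G^*G)\det(P|_E)$, with independent factors. The two Gram determinants have inverse means $\prod_i(b-i)^{-1}$ and $\prod_i(d-i)^{-1}$.

Fix $\eta\in(0,1)$ and define
$$t=(1+\eta)\Big(\frac{k!}{T}\Big)^{1/k},\qquad \Delta=(1+\eta)\Big[\binom{n-1}kT\Big]^{-1/k}.$$
Then $t\le n\Delta$. Let $Z$ count the $L$-sets with $R_S\le t$. Put $p=\mathbb P(\Gamma_k\le t)$ and $\mu=\mathbb EZ=Tp$. We have
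$$p\ge e^{-t}t^k/k!,\qquad \mu\ge e^{-t}(1+\eta)^k .$$
For $|S\setminus S'|=j$, write $p_j=\mathbb P(R_S\le t,\ R_{S'}\le t)$.

The next three lemmas concern sequences of parameters. They treat low, moderate and high redundancy in turn.

*Lemma 3.2:* Suppose that $\ln M=o(k)$, $m^3/M\to0$, and $(m/k)(m/M)^{K/(3k)}\to0$. Let $W$ be the range of an $M\times K$ Gaussian matrix $H$. Then $\mathbb P(Z=0)=O(m^3/M)$.

*Proof:* Let $J,J'$ be the complements of $S,S'$. The range of $Q_S$ is a uniform $k$-dimensional subspace of $\mathbb C^J$. The variable $R_S$ depends only on the rows of $(g,H)$ in $J$, and $\mathbb P(R_S\le t\mid H)=p$. Since $T\ge(M/m)^m$, we have $t\le2k(m/M)^{m/k}\to0$.

Given $H$ and $g_J$, the vector $Q_{S'}g$ is Gaussian with covariance $Q_{S'}P'Q_{S'}$, where $P'$ projects onto $\mathbb C^{J'\setminus J}$. This covariance has rank $a=\min(j,k)$. Bounding the density, the conditional probability that $R_{S'}\le t$ is at most $t^a/a!$ divided by the product of the non-zero eigenvalues.

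If $j<k$, then (9) and $(k-1)!\ge(k/e)^{k-1}$ give
$$p_j\le p\,\frac{t^j}{j!}\prod_{i=1}^j\frac{m-i}{k-i}\le p\,\frac{(emt/k)^j}{j!}.$$
If $j=k$, condition on one more coordinate of $g$ and use the bound for $k-1$.

For each $S$, there are at most $(mM)^j/j!^2$ sets $S'$ with a given $j$. Put
$$v=em^2Mt/k\le2em^3(m/M)^{K/k}=o(k^3).$$
The pairs with $j\le k$ contribute to $\mathbb EZ^2/\mu^2$ at most
$$\frac{1+mM}{\mu}\sum_{j\ge0}\frac{v^j}{j!^3}\le\frac{(1+mM)e^{3v^{1/3}}}{\mu}=e^{-\Omega(k)}=o(1/M).$$

If $k<j<m$, put $c=m-j=|J\cap J'|$. By (9),
$$p_j\le e^tp^2\binom{m-1}k\Big/\binom{j-1}k\le e^tp^2m^c .$$
The fraction of pairs with this value of $c$ is at most $(m^2/M)^c$. Summing over $c\ge1$ gives a contribution $O(m^3/M)$.

Pairs with $j=m$ are independent and contribute at most 1. Finally, $\mathbb P(Z=0)\le\mathbb EZ^2/\mu^2-1$. $\square$

At moderate redundancy, Chebyshev's inequality alone does not give a small enough failure probability. We first remove the part of $Z$ that is quadratic in the signal.

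*Lemma 3.3:* Suppose that $b=\min(L,m)\to\infty$, $k=b^{o(1)}$, and $\ln M=o(k)$. For a frame of independent Gaussian vectors, $\mathbb P(Z=0)=O(k^4/b^2)$.

*Proof:* Since $T\ge2^b$, we have $t\le2k\,2^{-b/k}$. Both $t$ and $1/\mu$ are $o(b^{-2})$. Define
$$X=Z/\mu-1,\qquad V=T^{-1}\sum_S(R_S-k),\qquad \omega=\operatorname{tr}Q_SQ_{S'},$$
where in $\omega$ the sets $S,S'$ are independent uniform $L$-sets.

Given the frame, $V$ has the form $\sum_i\lambda_i(\xi_i-1)$ with independent unit exponentials $\xi_i$. Here $\sum_i\lambda_i^2$ is the average of $\omega$ over $S,S'$. Hence $\mathbb EV^2=\mathbb E\omega$ and $\mathbb EV^4\le9\,\mathbb E\omega^2$.

Given the frame and the event $R_S\le t$, the covariance of $g$ is $I-aQ_S$, for a constant $a\in[1-t/k,1]$. Hence $\mathbb EXV=-a\,\mathbb E\omega$.

If $Z=0$, then $|V|\ge1/2$ or $|X+V|\ge1/2$. Since $\omega\le k$, Markov's inequality gives
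$$\mathbb P(Z=0)\le144\,\mathbb E\omega^2+4\,\mathbb E\big[p_j/p^2-1-\omega\big]+8t,\tag{10}$$
where $j=|S\setminus S'|$.

Given the vectors indexed by $S\cap S'$, the ranges of $Q_S$ and $Q_{S'}$ are independent uniform $k$-dimensional subspaces of a space of dimension $k+j$. So $\mathbb E[\omega\mid j]=k^2/(k+j)$. For $j>2k$, bounding the joint density of $(Q_Sg,Q_{S'}g)$ and using (9) gives
$$e^{-2t}p_j/p^2\le\mathbb E\big[\det(I-Q_SQ_{S'})^{-1}\,\big|\,j\big]\le e^{k^2/(j-k)}.\tag{11}$$
Also $\det(I-Q_SQ_{S'})^{-1}\ge e^\omega\ge1+\omega+\omega^2/2$. It follows that for $j\ge b/4$, both expectations in (10), conditioned on $j$, are $O(k^4/b^2)$.

The variable $j$ is hypergeometric with mean $Lm/M\ge b/2$. The Chernoff bound gives $\mathbb P(j<b/4)\le e^{-b/16}$. On this event we use $\omega\le k$, and we use $p_j/p^2\le e^{k+2t}$ when $j>2k$. The resulting contributions are $o(b^{-2})$.

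It remains to bound the terms $p_j/p^2$ with $j\le2k$. The term $j=0$ contributes $1/\mu$.

For $1\le j\le2k$, the pair $(R_S,R_{S'})$ has the law of $(G\beta,G\beta')$. Here $G\sim\Gamma_{k+j}$ and $\beta,\beta'\sim\mathrm{Beta}(k,j)$ are independent. By (8), $\mathbb P(\beta\le v)^2\le64^kv^{k+1/2}$ for all $v>0$. Therefore
$$p_j\le64^kt^{k+1/2}\,\frac{\Gamma(j-1/2)}{\Gamma(k+j)}\le2\cdot64^ke^t\sqrt t\,p .$$
Each $S$ has at most $2kM^{4k}$ such neighbours $S'$. The bound on $t$ gives $kM^{4k}64^k\sqrt t\to0$, so these terms contribute $o(1/\mu)$. $\square$

At high redundancy, we discard supports that contain an unusually good subset. A related truncation is used for sparse regression codes in [12].

*Lemma 3.4:* Suppose that $L\to\infty$, $L\Delta\to0$, and $q=L^{2+8k/L}/M\to0$. For a frame of independent Gaussian vectors,
$$\mathbb P\Big(\min_{|S|=L}R_S>\Delta\|g\|^2\Big)=O\big(q+(1+\eta)^{-k}\big).$$

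*Proof:* Fix $g$. Put $\rho_S=R_S/\|g\|^2$ and $\bar p=\binom{n-1}k\Delta^k=(1+\eta)^k/T$. Since $\rho_S\sim\mathrm{Beta}(k,L)$, we have $\mathbb P(\rho_S\le\Delta)=(1-o(1))\bar p$.

Let $C\subset S$ have size $c$, where $1\le c<L$, and put $j=L-c$. Then $\rho_C\sim\mathrm{Beta}(k+j,c)$. The ratio $\rho_S/\rho_C\sim\mathrm{Beta}(k,j)$ is independent of the vectors in $C$. By (8),
$$\mathbb P\big(\rho_S\le\Delta\mid(\phi_i)_{i\in C}\big)\le\binom{k+j-1}k\Big(\frac\Delta{\rho_C}\Big)^k\le\bar p\,\rho_C^{-k}.\tag{12}$$
The middle expression, multiplied by the density of $\rho_C$, equals $\bar p$ times the $\mathrm{Beta}(j,c)$ density. Applying (8) again,
$$\sum_{|C|=c}\mathbb P\big(\rho_S\le\Delta,\ \rho_C<L^{-8c/L}\big)\le\bar p\binom Lc^2L^{-8cj/L}\le\bar p\,L^{-2\min(c,j)}.$$

Call $S$ *good* if $\rho_S\le\Delta$ and $\rho_C\ge L^{-8|C|/L}$ for every non-empty proper subset $C$. Summing the last bound over $c$ shows that $S$ is good with probability $(1-o(1))\bar p$.

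Disjoint sets are good independently. If $|S\cap S'|=c$ with $1\le c<L$, then (12) gives
$$\mathbb P(S'\text{ good}\mid S\text{ good})\le\bar pL^{8ck/L}.$$
Such pairs form a fraction at most $(L^2/M)^c$ of all pairs. By Chebyshev's inequality, the probability that no set is good is $O\big(1/(T\bar p)+\sum_{c\ge1}q^c\big)$. $\square$

### C. Simplex Blocks

The *simplex block* has $M=n+1$, with $W$ spanned by $(1,\dots,1)$. Up to a unitary map and rescaling of its vectors, it is the Vandermonde frame of [1] on the $M$-th roots of unity. For this block,
$$R_S=\min_{w\in\mathbb C}\sum_{i\notin S}|g_i-w|^2.\tag{13}$$
For $r>1$ we take $n=\lceil1/(r-1)\rceil$, so that $M\le rn$.

Define
$$\tau=\frac{r-1}{\kappa}\ln\frac1\kappa,\qquad \varphi(s)=\int_0^1\ln(1+sv)\,dv,\qquad \Psi(\tau)=\sup_{s>0}\frac{\varphi(s)-\tau}{s}.\tag{14}$$
The function $\Psi$ is finite, convex, non-increasing and lower semicontinuous on $[0,\infty)$, hence continuous. Also $\Psi(0)=1/2$, and $0<\Psi(\tau)<1/2$ for $\tau>0$.

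The upper bound in the next lemma is a scan argument of Erdős–Rényi type [13].

*Lemma 3.5:* If $\kappa\to0$ and $\tau\to\tau_0<\infty$, then both $B/\kappa^2$ and $D_*/\kappa^2$ tend to $\Psi(\tau_0)$.

*Proof:* Fix $s>0$ and take $1-\theta=\kappa/s$ in (2). With $G=-\kappa\ln(1-\theta)-\mathcal E_\theta$, we have
$$B\ge\frac{1-\theta}\theta(e^G-1)\ge\frac{1-\theta}\theta G .$$
Put $\beta=(r-1)/\kappa$, which tends to 0. The substitution $w=\epsilon+\kappa v$ in $\mathcal E_\theta$ gives
$$\frac G\kappa=\beta\ln\frac\kappa s+\int_0^{1+\beta}\ln\frac{\epsilon+sv}{\epsilon+\kappa v}\,dv\ \longrightarrow\ \varphi(s)-\tau_0 .$$
Hence $\liminf B/\kappa^2\ge\Psi(\tau_0)$. Since $B\le D_*$, it remains to bound $D_*$ from above. For $\tau_0=0$, (7) suffices.

Let $\tau_0>0$. Use the simplex block with $k=\lceil(1+\eta)\kappa n\rceil$ and $m=k+1$. Then
$$m^{-1}\ln n\to\tau_1=\tau_0/(1+\eta).$$
Fix $y\in(\Psi(\tau_1),1/2)$.

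Keep a Poisson number of the points $g_i$, with mean $n-n^{2/3}$, and thin them. This shows that, with probability $1-o(1)$, the $g_i$ contain a homogeneous Poisson process on the disc $|w|^2\le1/\ln n$. Its intensity is $n'/\pi$, with $n'=(1-o(1))n$. This disc contains $n^{1-o(1)}$ disjoint discs of squared radius $m^2/n'$.

Call a small disc *successful* if it holds $m$ points of the process whose squared distances to its centre sum to at most $ym^2/n'$. These events are independent. The squared distances to a centre form a Poisson process of rate $n'$. So each event has probability $\mathbb P(\sum_{i\le m}i\xi_i\le ym^2)$, with $\xi_i$ independent unit exponentials.

For $s>-1$,
$$\frac1m\ln\mathbb E\exp\Big(-\frac sm\sum_{i\le m}i\xi_i\Big)\to-\varphi(s).$$
The limit is smooth, and $\varphi'$ maps $(0,\infty)$ onto $(0,1/2)$. By the Gärtner–Ellis theorem, the success probability is $e^{-m(I+o(1))}$, where $I=\max_{s>0}(\varphi(s)-sy)$.

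Since $y>\Psi(\tau_1)$, we have $I<\tau_1$. There are $e^{m(\tau_1-o(1))}$ discs, so one of them is successful with probability $1-o(1)$.

On success, omit those $m$ indices, so that $|S|=n-k$. Otherwise select a basis, which gives zero error. Eventually $\mathbb E|S|\le\epsilon n$. By (13) and Lemma 3.1,
$$D_*\le(1+o(1))\,y(1+\eta)^2\kappa^2 .$$
Let $y\downarrow\Psi(\tau_1)$, and then let $\eta\to0$. $\square$

*Lemma 3.6:* For fixed $\epsilon$ and $r\downarrow1$,
$$D_*\le1-\epsilon-\epsilon\ln(r/\epsilon)+O\big((r-1)^{3/2}\big).$$

*Proof:* For $\lambda>0$, define
$$f(z)=\min(|z|^2,\lambda),\qquad \psi(z)=z\,\mathbf 1\{|z|^2\le\lambda\},\qquad d=\mathbb E|\psi(g_1)|^2=\mathbb P(\Gamma_2\le\lambda).$$
In the simplex block, put $w=(Md)^{-1}\sum_j\psi(g_j)$ and $S=\{i:|g_i-w|^2>\lambda\}$.

Restrict $\lambda$ to $[\frac12\ln\frac1\epsilon,\,2\ln\frac1\epsilon]$, where $d$ is bounded below. For large $n$, the ratio $\mathbb E|S|/n$ is continuous in $\lambda$, and it tends to $e^{-\lambda}$ as $n\to\infty$. So we can choose $\lambda$ with $\mathbb E|S|=\epsilon n$.

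We need three estimates, valid for all $z,v\in\mathbb C$:
$$f(z-v)\le f(z)-2\operatorname{Re}\overline{\psi(z)}v+|v|^2,\tag{15}$$
$$\mathbb Ef(g_1-v)\le1-e^{-\lambda}+d|v|^2,\tag{16}$$
$$\mathbb E\operatorname{Re}\overline{\psi(g_1-v)}\psi(g_1)\ge d-3|v|.\tag{17}$$

For (15), the right side equals either $|z-v|^2$ or $\lambda+|v|^2$.

For (16), the variable $|g_1-v|^2$ has law $\Gamma_{1+J}$, where $J$ is Poisson with mean $|v|^2$. Raising the shape from $j\ge1$ to $j+1$ increases $\mathbb E\min(\Gamma_j,\lambda)$ by $\mathbb P(\Gamma_{j+1}\le\lambda)\le d$.

For (17), use
$$|\psi(z-v)-\psi(z)|\le|v|+|z|\,\mathbf 1\big\{\big||z|-\sqrt\lambda\big|\le|v|\big\}.$$
Multiply by $|z|$ and integrate, noting that $|g_1|$ has density $2se^{-s^2}$ and that $2s^3e^{-s^2}\le1$.

Write $w=v_i+\psi(g_i)/(Md)$. Then $v_i$ is independent of $g_i$, and $\mathbb E|v_i|^2\le1/(Md)$. Apply (15) at $z=g_i-v_i$, followed by (16) and (17):
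$$\mathbb Ef(g_i-w)\le1-e^{-\lambda}+\frac1M-\frac2M+\frac6{(Md)^{3/2}}+\frac1{M^2d}.$$
By (13), $R_S\le\sum_if(g_i-w)-\lambda|S|$. Hence
$$\mathbb ER_S\le n-Me^{-\lambda}-\lambda\epsilon n+O(n^{-1/2}).$$
For every $\lambda$, we have $Me^{-\lambda}+\lambda\epsilon n\ge\epsilon n\big(1+\ln\frac M{\epsilon n}\big)$. Since $M/n=r-O((r-1)^2)$, Lemma 3.1 finishes the proof. $\square$

### D. The Optimal Trade-off

These lemmas combine to give our main result.

*Theorem 3.7:* The bound (2) has the following properties.

1. For every $\alpha>0$ there is $B_0>0$ such that $B\le D_*\le(1+\alpha)B$ whenever $B(r,\epsilon)\le B_0$.
2. There is an absolute constant $C$ such that $B\le D_*\le CB$ for all $r\ge1$ and $0<\epsilon<1$.
3. For fixed $\epsilon$ and $r\downarrow1$, both $B$ and $D_*$ equal $1-\epsilon-\epsilon\ln(r/\epsilon)+O((r-1)^{3/2})$.

*Proof:* We know that $B\le D_*$. Part 3 follows from (4) and Lemma 3.6. Part 2 follows from part 1, because $D_*\le1$.

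For part 1, take any sequence of pairs $(r,\epsilon)$ with $B\to0$. It suffices to find a subsequence on which $D_*/B\to1$. By (6), $A=\ln(1/U)\to\infty$.

Since $A\le2r/\kappa$, we have $\kappa\to0$ on any subsequence where $r<\kappa^{-4}$. We may therefore assume that one of the following holds throughout:

- (a) $r\ge\kappa^{-4}$.
- (b) $\kappa\to0$ and $1+\kappa^{4/5}\le r<\kappa^{-4}$.
- (c) $\kappa\to0$, $r<1+\kappa^{4/5}$, and $\tau\to\infty$.
- (d) $\kappa\to0$ and $\tau$ has a finite limit.

Case (d) is Lemma 3.5. In the other cases we prove $\limsup D_*/U\le1+\eta$ for every $\eta$. This suffices, since $U\le B$.

*Choice of the block.* Put $\ell=\ln(r/(\epsilon\kappa))$. The inequalities $z\ln(1/z)\le h(z)\le z\ln(e/z)$ give
$$(\epsilon/\kappa)\ln r\le A\le4\epsilon\ell/\kappa.\tag{18}$$
In particular, $\ln A=O(\ell)$ and $\ell\to\infty$. Choose
$$\gamma=A^{-3/2},\quad k=\lceil\ell\ln A\rceil,\quad L=\lfloor(1-\gamma)\epsilon k/\kappa\rfloor,\quad n=L+k,\quad M=\lfloor rn\rfloor .$$
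Then $L\to\infty$, $k=O(\ell^2)$, and $\ln M=O(\ell)=o(k)$.

*Size of $\Delta$.* Let $F(a,b)=(a+b)h(a/(a+b))$. This function is symmetric, increasing and homogeneous of degree one, with $\partial_aF=\ln(1+b/a)$. For integers, $\ln\binom{a+b}a\ge F(a,b)-\ln(a+b+1)$.

With $n_0=k/\kappa$, the definition of $U$ reads
$$kA=F(\epsilon n_0,k)+F(\epsilon n_0,(r-\epsilon)n_0).$$
We have $L+1\ge(1-\gamma)\epsilon n_0$ and $m+r+1\ge(1-\gamma)(r-\epsilon)n_0$. Therefore
$$(1-\gamma)kA\le F(L+1,k)+F(L+1,m+r+1)\le\ln\Big[\binom{n-1}kT\Big]+O(\ell).\tag{19}$$
In the last step, the shift of $L$ costs $O(\ell)$. The shift of $m$ costs at most $(r+1)\ln(1+L/m)$. This is $O(\ell)$ for $r\le2$, and it is at most 3 for $r>2$ because $m\ge(r-1)L$.

Since $\gamma A\to0$ and $\ell/k\to0$, (19) yields
$$\Delta\le(1+\eta+o(1))\,U.\tag{20}$$
As $\ln M=o(k)$, (19) also shows that eventually
$$A\le k+\min(L,m).\tag{21}$$

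*The selection rule.* Select an $L$-set with $R_S\le\Delta\|g\|^2$ in case (a), or with $R_S\le t$ in cases (b) and (c). If there is no such set, select a basis. The expected error is at most $n\Delta$.

Let $P_f$ be the probability that there is no such set. Then $\mathbb E|S|=L+kP_f$, while $\epsilon n-L\ge\epsilon\gamma k$. By Lemma 3.1 and (20), it is enough to prove $P_f=o(\epsilon\gamma)$.

*Case (a).* By (18), eventually $1/\epsilon\le\ell/\kappa$. Hence $\ell\le\frac32\ln r+\ln\ell$, so $\ell\le3\ln r$ and $r\to\infty$. Now (18) shows that $A$ has order $\epsilon\ell/\kappa$. So $L$ has order $A\ln A$, and $k/L$ has order $\ell/A$.

It follows that $L\Delta\to0$ and $L^{8k/L}=r^{o(1)}$. Using $L/M\le2\epsilon/r$ and $A\le4\ell r^{1/4}$, we obtain
$$\frac q{\epsilon\gamma}\le A^3r^{-1+o(1)}\le r^{-1/4+o(1)}\to0 .$$
Also $(1+\eta)^{-k}=o(\epsilon\gamma)$, because $\epsilon\gamma=e^{-O(\ell)}$. Lemma 3.4 gives the claim.

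*Case (b).* Here $k=O(\ln^2(1/\kappa))$, and eventually $b=\min(L,m)\ge\kappa^{-1/5}$. Lemma 3.3 gives $P_f\le b^{-2+o(1)}$. By (21), $\gamma\ge(2b)^{-3/2}$. Since $\epsilon\to1$, the claim follows.

*Case (c).* Again $k=O(\ln^2(1/\kappa))$. Eventually $M\ge1/\kappa$ and $m\le\kappa^{-1/5-o(1)}$, so $m/M\le\kappa^{3/4}$.

Since $(r-1)n\sim\tau k/\ln(1/\kappa)\to\infty$, the ratio $\beta=K/k$ satisfies $\beta\ln(1/\kappa)\sim\tau\to\infty$. Hence
$$(m/k)(m/M)^{K/(3k)}\le e^\beta\kappa^{\beta/4}\to0 .$$
Lemma 3.2 gives $P_f=O(m^3/M)$. By (21), $\gamma\ge(2m)^{-3/2}$. The claim follows from $m^{9/2}/M\to0$. $\square$

The theorem also determines exactly how much the bound (1) loses as $\epsilon\to1$.

*Corollary 3.8:* As $\epsilon\to1$, uniformly in $r\ge1$,
$$D_*(r,\epsilon)=(1+o(1))\;e^{2+\tau}\Psi(\tau)\;\frac U{1-\epsilon U/\kappa},$$
with $\tau$ and $\Psi$ as in (14). The factor $e^{2+\tau}\Psi(\tau)$ equals $e^2/2$ at $\tau=0$, exceeds 1 for every $\tau$, and tends to 1 as $\tau\to\infty$.

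*Proof:* We have $\varphi(s)>\ln s-1$, and the difference tends to 0 as $s\to\infty$. Also $\max_s(\ln s-1-\tau)/s=e^{-2-\tau}$. For large $\tau$, only large $s$ give positive values in (14). These facts prove the statements about the factor.

By (6) and (7), $U\le B\le\kappa^2$. So $B\to0$, and the denominator tends to 1. Along sequences with $\tau\to\infty$, cases (a)–(c) above give $D_*\sim U$. Along sequences where $\tau$ has a finite limit, expanding (1) gives $U\sim e^{-2-\tau}\kappa^2$, and Lemma 3.5 applies. $\square$

## IV. CONCLUSION

We gave a lower bound on the average distortion of every complex frame that strengthens the bound of [1]. It determines the optimal distortion within an absolute constant for all sparsities and redundancies. It is asymptotically exact whenever the distortion is small, and it is exact to first order in the redundancy. In the window where the union bound is not sharp, explicit direct sums of simplex frames attain it.

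Several questions remain. We have not found the exact value of $D_*$ at fixed $r>1$ and fixed $\epsilon$, nor a numerical value for $C$. The constructions let $N\to\infty$ first, so they do not settle the case of bounded $N-L$. The lower bound uses the complex structure, and we make no claim for real signals.
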